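\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\def\RR{\mathbb R}
\def\EE{\mathbb E}
\def\HH{\mathcal H}
\def\KK{\mathcal K}
\def\XX{\mathcal X}
\def\YY{\mathcal Y}
\def\elin{e^{\mathrm{lin}}}
\def\ept{e^{\mathrm{pt}}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The Price of Point Evaluations for\\ Nonlinear Functionals on RKHS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A network for a functional on a reproducing kernel Hilbert space (RKHS) can read its input through integrals or through point evaluations. The usual error bounds for point evaluations pay for reconstructing the whole input, however simple the functional is. We ask how many point evaluations replace $m$ integrals for one given functional. Let the kernel be bounded by one, and let the target be a functional or operator that is $s$-H\"older in the supremum norm with constant $C_F$. We show that every network using $m$ linear measurements becomes a network on $N$ point values by a change of its first layer alone. Its uniform error on the unit ball grows by at most $C_F(4\sqrt{m/N})^s$, whatever the kernel, domain, basis functions and weights. This order is optimal. On the Sobolev space $W_2^r([0,1]^d)$, the worst-case increase has exact order $(\sqrt m\,N^{-r/d})^s$. We also prove a mean square version for Gaussian inputs and, with a logarithmic loss, a version for measurements that depend on the input.
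\end{abstract}

\section{Introduction}
This paper compares two ways of passing a function to a neural network. A functional multi-layer perceptron (MLP) starts from integrals of the input against basis functions. DeepONet and related architectures start from its values at finitely many points.

\citet{zhou} showed that point values suffice to approximate H\"older functionals on the unit ball of an RKHS. Their analysis replaces the input by its kernel interpolant and bounds the resulting error by the power function. The power function measures how hard it is to recover the input, and does not depend on the functional. A functional that is captured by ten integrals therefore receives the same bound as one that depends on every detail of its input. In high dimension, this bound can be vacuous for every feasible number of points.

This suggests a question about individual functionals. \emph{If a network with $m$ integrals approximates a given functional well, how many point evaluations are needed to do almost as well?} We show that, for a Lipschitz functional and an additional error $\delta$, the answer is of order $m/\delta^2$ in the worst case over all kernels.

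\subsection{Related Works}
\subsubsection{Functional Networks}
Networks whose first layer consists of integrals were studied by \citet{mhaskar} and \citet{rossi}, and with a kernel-adapted spectral basis by \citet{shi}. Networks on point values go back to \citet{chen} and include DeepONet \citep{lu}. For Gaussian and other random inputs, \citet{lanthaler} control the effect of sampling by the Lipschitz constant of the target times the error of reconstructing the input. As in \citet{zhou}, this term does not become smaller when the target depends on few linear features.

\subsubsection{Point Values and Linear Information}
Point values have been compared with general linear measurements mainly for linear recovery problems; see the survey of \citet{krieg}. The closest result to ours is due to \citet{neumayer}, following \citet{npu}. For every bounded kernel, they prove that the least uniform error of recovering the input from $N\ge m$ point values is at most $(N+1)/(N+1-m)$ times the least error from $m$ linear measurements. In our terms, this is the case in which the target is the identity map.

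At the other extreme, the target is a single integral. It is classical that quadrature then gains a factor $N^{-1/2}$ over reconstruction; see \citet{wasilkowski}. Our main inequality contains both phenomena, up to constants, and applies to every H\"older target. We know of no earlier comparison in this generality.

\subsection{Problem Formulation}
Let $K$ be a Mercer kernel on a compact metric space $\XX$, with RKHS $\HH_K$ and unit ball $\KK$. We write $\|\cdot\|$ for the RKHS norm and $K_x=K(\cdot,x)$. For $\bar t=(t_1,\dots,t_N)\in\XX^N$, where repetitions are allowed, $f(\bar t)$ is the vector of values and $K[\bar t]$ is the Gram matrix. The target is a map $F$ from $\KK$ into a normed space $\YY$. Functionals correspond to $\YY=\RR$.

\begin{assumption}\label{ass}
There are $0<s\le1$ and $C_F\ge0$ such that
\[
\|F(f)-F(g)\|_\YY\le C_F\|f-g\|_\infty^s,\qquad f,g\in\KK.
\]
\end{assumption}

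An \emph{encoder of width $m$} is a bounded linear map $T:\HH_K\to\RR^m$. A functional MLP has the form $\Phi(Tf)$, where $Tf=(\int fg_1,\dots,\int fg_m)$ and $\Phi$ is a fully connected network. We allow every encoder and every map $\Phi$, and set
\[
\elin_m(F)=\inf_{T,\Phi}\sup_{f\in\KK}\|F(f)-\Phi(Tf)\|_\YY,\qquad
\ept_N(F)=\inf_{\bar t\in\XX^N,\,G}\ \sup_{f\in\KK}\|F(f)-G(f(\bar t))\|_\YY.
\]
The \emph{price} of replacing $m$ linear measurements by $N$ point values is
\[
\Delta_K(m,N)=\sup_F\big(\ept_N(F)-\elin_m(F)\big),
\]
where $F$ ranges over the real functionals satisfying Assumption~\ref{ass} with $C_F=1$.

For an encoder $T$ and a finite, possibly empty, list of points $\bar u$, we extend the power function by
\[
\epsilon_K(T,\bar u)=\sup\{\|f\|_\infty:\ f\in\KK,\ Tf=0,\ f(\bar u)=0\}.
\]
Dropping one constraint defines $\epsilon_K(T)$ or the usual power function $\epsilon_K(\bar u)$. All three are at most $\sup_x\sqrt{K(x,x)}$. Interpolation gives the bound used by \citet{zhou}:
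\begin{equation}\label{eq:old}
\ept_N(F)\le C_F\,\epsilon_K(\bar t)^s,\qquad \bar t\in\XX^N.
\end{equation}

\subsection{Main Contributions}
Our main result, Theorem~\ref{thm:general}, converts any network $\Phi\circ T$ into a point-evaluation network while keeping $\Phi$. If $K(x,x)\le1$, it gives
\begin{equation}\label{eq:main}
\ept_N(F)\le\elin_m(F)+C_F\big(4\sqrt{m/N}\big)^s\qquad\text{for all } m,N\ge1.
\end{equation}
The order is attained by Gaussian and inverse multiquadric kernels. For Sobolev spaces, we determine $\Delta_K(m,N)$ up to constants for all $m\le N$, and obtain the sharp rule for converting a rate in $m$ into a rate in $N$.

Two further results use the same construction. If the $m$ measurements may depend on the input, adaptively chosen points replace them with only a logarithmic loss (Theorem~\ref{thm:adaptive}). For Gaussian inputs and Lipschitz operators, the mean square error grows by $O(m/N)$ (Theorem~\ref{thm:gp}).

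\subsection{Organization of this work}
Section~\ref{sec:motivation} describes three settings in which the question arises. Section~\ref{sec:specific} treats specific kernels and Section~\ref{sec:general} general ones. Sections~\ref{sec:adaptive} and~\ref{sec:gp} cover input-dependent encoders and Gaussian inputs. Section~\ref{sec:method} explains the method and states the lemmas, and Section~\ref{sec:conclusion} concludes. The appendices contain counterexamples, the proofs of the lemmas, and the proofs of the theorems.

\section{Motivations}\label{sec:motivation}
\noindent\underline{\bf Example 1: Functional Regression}

\smallskip
A multiple-index model approximates a regression functional by $\Phi(\int f\beta_1,\dots,\int f\beta_m)$. If the covariate is measured by sensors, one would like their number to depend on $m$ rather than on the complexity of the covariate. The indices themselves need not be recoverable. For the identity kernel on $n$ points, the index $n^{-1/2}\sum_xf(x)$ ranges over $[-1,1]$ on $\KK$, and $N$ sensors leave a worst-case error of at least $\sqrt{1-N/n}$.

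\medskip
\noindent\underline{\bf Example 2: ODE/PDE Learning}

\smallskip
Suppose that a surrogate for a solution operator was built on spectral coefficients and must now run on sensor data. The direct estimate multiplies a quadrature error by the Lipschitz constant of the surrogate. That constant can be enormous even when the solution operator is stable. A useful guarantee should involve only the regularity of the target.

\medskip
\noindent\underline{\bf Example 3: Adaptive Expansions}

\smallskip
An adaptive wavelet method chooses each coefficient after seeing the previous ones. It uses few integrals on each input, but very many over the whole class. The number of point evaluations should then be compared with the number of integrals used on one input.

\section{Main Results I: The Price for Specific Kernels}\label{sec:specific}
In this section $\XX=[0,1]^d$. All lower bounds remain valid for deterministic methods that choose their points adaptively. The proofs are in Appendix~\ref{app:main}.

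\subsection{Sobolev Spaces}
\begin{theorem}[Price on Sobolev spaces]\label{thm:sobolev}
Let $\HH_K=W_2^r(\XX)$ with $r>d/2$. There are $c,C>0$, depending only on $r,d,s$, such that
\[
c\big(\sqrt m\,N^{-r/d}\big)^s\le\Delta_K(m,N)\le C\big(\sqrt m\,N^{-r/d}\big)^s,\qquad 1\le m\le N.
\]
\end{theorem}

On this space, \eqref{eq:old} gives the rate $N^{-s(r/d-1/2)}$. The next theorem shows that any polynomial improvement available to integrals yields a polynomial improvement for point values, and determines how much of it survives.

\begin{theorem}[Transfer of rates]\label{thm:rates}
In the setting of Theorem~\ref{thm:sobolev}, let $\alpha\ge r/d-1/2$ and
\[
\alpha'=\frac rd\cdot\frac{2\alpha}{2\alpha+1}.
\]
\begin{enumerate}
\item[\textnormal{(i)}] If $F$ satisfies Assumption~\ref{ass} and $\elin_m(F)=O(m^{-s\alpha})$, then $\ept_N(F)=O(N^{-s\alpha'})$.
\item[\textnormal{(ii)}] There are $c>0$ and a single functional $F$ with $C_F=1$ such that $\elin_m(F)\le m^{-s\alpha}$ for all $m$ and $\ept_N(F)\ge cN^{-s\alpha'}$ for all $N$.
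\end{enumerate}
\end{theorem}

\subsection{Gaussian and Inverse Multiquadric Kernels}
\begin{theorem}[Price uniformly in dimension and bandwidth]\label{thm:gauss}
Let $K(x,y)$ be $e^{-|x-y|^2/(2\sigma^2)}$ or $(1+|x-y|^2/\sigma^2)^{-\beta}$, where $\sigma,\beta>0$, and let $1\le m\le N$. Then $\Delta_K(m,N)\le(4\sqrt{m/N})^s$. If $\sqrt d/\sigma$ is sufficiently large in terms of $N$ and $\beta$, then also
\[
\Delta_K(m,N)\ge\tfrac12\big(\tfrac18\sqrt{m/N}\big)^s.
\]
\end{theorem}

\subsection{Comparison with Existing Approximation Results}
Table~\ref{tab} compares these results with \eqref{eq:old}. For the two smooth kernels, the gain concerns high dimension or small bandwidth. When $d$ and $\sigma$ are fixed, the power function eventually decays faster than every power of $N$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\caption{Bounds for $\ept_N(F)$ when $C_F=1$.}\label{tab}
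\small
\begin{tabular}{|p{0.33\textwidth}|c|c|}
\hline
Kernel class & Power function bound & This paper\\
\hline
Sobolev & $O\big(N^{-s(r/d-1/2)}\big)$ & $\elin_m(F)+O\big((\sqrt m\,N^{-r/d})^s\big)$\\
\hline
Gaussian or inverse multiquadric, uniformly in $d$ and $\sigma$ & no decay & $\elin_m(F)+O\big((m/N)^{s/2}\big)$\\
\hline
\end{tabular}
\end{table}

\begin{remark}
The Sobolev proof in \citet{zhou} bounds the power function by a multiple of $N^{1-2r/d}$, which is the order of its square. Table~\ref{tab} uses the order $N^{1/2-r/d}$. The case $m=N$ of Theorem~\ref{thm:sobolev} shows that this order cannot be improved.
\end{remark}

\section{Main Results II: Conversion of Networks on General RKHSs}\label{sec:general}
For $N\ge m$, put
\[
\omega(m,N)=\frac{2\sqrt\theta}{1-\theta},\qquad\theta=\frac m{N+1}.
\]
Note that $\omega(m,N)\le4\sqrt{m/N}$ when $N\ge2m$.

\begin{theorem}[Replacing an encoder by point evaluations]\label{thm:general}
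Let $T$ be an encoder of width $m\le N$, let $\bar u$ be a finite list of points, and let $\epsilon>0$ satisfy $\epsilon\ge\epsilon_K(T,\bar u)$. There are $\bar t\in\XX^N$ and a matrix $W$ such that, for every $F$ satisfying Assumption~\ref{ass} and every map $\Phi:\RR^m\to\YY$,
\begin{equation}\label{eq:general}
\sup_{f\in\KK}\big\|F(f)-\Phi\big(Wf(\bar u,\bar t)\big)\big\|_\YY
\le\sup_{f\in\KK}\|F(f)-\Phi(Tf)\|_\YY+C_F\big(\epsilon\,\omega(m,N)\big)^s.
\end{equation}
In particular, \eqref{eq:main} holds whenever $\sup_xK(x,x)\le1$.
\end{theorem}

The points and the matrix depend on neither $F$ nor $\Phi$, and $\Phi$ need not be continuous. If $\Phi$ is a tanh or ReLU network, $W$ can be absorbed into its first weight matrix. The result is a standard fully connected network with the same hidden layers.

When $\bar u$ is empty, the new layer is
\begin{equation}\label{eq:W}
W=(TK_{t_1},\dots,TK_{t_N})\,(K[\bar t]+\lambda I)^{-1},\qquad\lambda=\epsilon^2\,\frac{1+\theta}{1-\theta}.
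\end{equation}
Thus the original network is applied to a kernel ridge estimate of the input. If $K(x,x)\le1$ and we take $\epsilon=1$, the inverted matrix has condition number at most $N+1$. The smallest eigenvalue of $K[\bar t]$ plays no role.

\begin{remark}[Relation to reconstruction]
The kernel interpolant $Pf$ at $(\bar u,\bar t)$ lies in $\KK$ and has the same sampled values as $f$. Hence $\sup_{f\in\KK}\|F(f)-F(Pf)\|_\YY$, the first error term of \citet{zhou}, is at most twice the right side of \eqref{eq:general}.

If $F$ is the identity map into $C(\XX)$ and $\Phi(Tf)$ is the orthogonal projection of $f$ onto $(\ker T)^\perp$, then \eqref{eq:general} gives a recovery error of at most
\[
(1+\omega(m,N))\,\epsilon_K(T)\le2\,\frac{N+1}{N+1-m}\,\epsilon_K(T).
\]
This is the bound of \citet{neumayer}, with twice their sharp constant.
\end{remark}

\section{Main Results III: Encoders That Depend on the Input}\label{sec:adaptive}
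We now assume only that, at each input, some $m$ linear measurements certify the value of the target.

\begin{assumption}\label{ass:local}
There is $a\ge0$ such that each $g\in\KK$ has an encoder $T_g$ of width $m$ and a value $\Theta(g)\in\YY$ with
\[
\|F(f)-\Theta(g)\|_\YY\le a\qquad\text{whenever } f\in\KK\text{ and }T_gf=T_gg.
\]
\end{assumption}

A deterministic method $\Theta$ with $m$ adaptive linear measurements and uniform error $a$ has this property: let $T_g$ list the measurements it makes on $g$. The assumption itself does not require any way of finding $T_g$ from measurements of $g$.

\begin{theorem}[Replacing input-dependent encoders]\label{thm:adaptive}
Suppose that Assumptions~\ref{ass} and~\ref{ass:local} hold. Let $N\ge7m$ and let $\bar u$ be a finite list of points. There is a deterministic procedure that reads any $f\in\KK$ at $\bar u$ and at no more than $N$ adaptively chosen points, and returns $F(f)$ with error at most
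\[
a+C_F\Big(12\,\epsilon_K(\bar u)\sqrt{\frac mN}\,\log\frac Nm\Big)^s.
\]
\end{theorem}

By Section~\ref{sec:specific}, this is optimal up to the logarithm. At fixed accuracy the number of points is linear in $m$. For Boolean functions, by comparison, passing from certificates to decision trees can square the cost \citep{buhrman}.

\section{Mean Square Error for Gaussian Inputs}\label{sec:gp}
Training inputs for neural operators are often drawn from a Gaussian process. Its paths typically lie outside $\HH_K$, so Theorem~\ref{thm:general} does not apply to them. The same points nevertheless work.

\begin{theorem}[Gaussian inputs]\label{thm:gp}
Let $f$ be a centered Gaussian process with covariance $K$ and continuous paths. Let $\YY$ be a separable Hilbert space, let $F:C(\XX)\to\YY$ be Lipschitz with constant $C_F$, and let $T:C(\XX)\to\RR^m$ be bounded and linear. Take $\epsilon$ and $\bar t\in\XX^N$ as in the construction for Theorem~\ref{thm:general}, with $\bar u$ empty. Then $G(f(\bar t))=\EE[F(f)\mid f(\bar t)]$ satisfies, for every measurable $\Phi$,
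\[
\EE\|F(f)-G(f(\bar t))\|_\YY^2\le\EE\|F(f)-\Phi(Tf)\|_\YY^2+\frac\pi2\,C_F^2\,\epsilon^2\,\omega(m,N)^2.
\]
\end{theorem}

No eigenvalue decay or bound on eigenfunctions is needed. For operators, the order $m/N$ of the last term is optimal (Remark~\ref{rem:gp}).

\section{Overview of Method and Proof Strategy}\label{sec:method}
Example 1 shows that we cannot hope to approximate $Tf$. Instead, we compute the \emph{exact} measurements of a different input $Qf$, which lies in $\KK$ and is uniformly close to $f$. Then
\begin{equation}\label{eq:decomp}
\|F(f)-\Phi(TQf)\|_\YY\le
\underbrace{\|F(f)-F(Qf)\|_\YY}_{\text{error term (I)}}+
\underbrace{\|F(Qf)-\Phi(TQf)\|_\YY}_{\text{error term (II)}}.
\end{equation}
Term (I) involves only the regularity of $F$. Term (II) is the error of the original network at an admissible input.

\subsection{Selection of the Points}
Let $\Pi$ be the orthogonal projection onto $\ker T$, and let $K_0(x,y)=\langle\Pi K_x,\Pi K_y\rangle$. With $\lambda$ as in \eqref{eq:W}, choose $\bar t\in\XX^N$ maximizing
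\begin{equation}\label{eq:V}
V(\bar t)=\frac{\det(K[\bar t]+\lambda I)}{\det(K_0[\bar t]+\lambda I)}.
\end{equation}
A maximizer exists by compactness. Write $Sf=f(\bar t)$ and define operators on $\HH_K$ by
\begin{equation}\label{eq:R}
\begin{gathered}
R=I-S^*(K[\bar t]+\lambda I)^{-1}S,\qquad
R_0=\Pi-\Pi S^*(K_0[\bar t]+\lambda I)^{-1}S\Pi,\\
D=R-R_0,\qquad Q=I-D.
\end{gathered}
\end{equation}
In Gaussian terms, $R$ is the posterior covariance given noisy values at $\bar t$, and $R_0$ is the posterior covariance when $Tf$ is known as well. Maximizing $V$ is the goal-oriented D-optimality criterion of Bayesian design \citep{attia}. Our analysis adapts the determinant exchange argument that \citet{neumayer} apply to $\det K[\bar t]$. The new step is to use the difference $D$ to move the input.

\begin{lemma}[Exact measurements of a nearby input]\label{lem:key}
Let $T$ have width $m\le N$, let $\epsilon>0$ satisfy $\epsilon\ge\epsilon_K(T)$, and put $\eta=\epsilon\,\omega(m,N)$. Then:
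\begin{enumerate}
\item[\textnormal{(i)}] $Q$ is self-adjoint, $0\preceq Q\preceq I$, and $Qf=f$ whenever $Tf=0$ and $f(\bar t)=0$;
\item[\textnormal{(ii)}] $TQf=Wf(\bar t)$ for all $f\in\HH_K$, with $W$ as in \eqref{eq:W};
\item[\textnormal{(iii)}] $\langle K_x,DK_x\rangle\le\eta^2$ for all $x\in\XX$, and $\|f-Qf\|_\infty\le\eta\|f\|$ for all $f\in\HH_K$.
\end{enumerate}
\end{lemma}

\subsection{A Multiscale Version}
For Theorem~\ref{thm:adaptive}, we use the current interpolant $g$ as a guess and test it against $T_g$. A failed test increases the norm of the interpolant, which limits the number of failures. Running a full-size test each time would be too expensive. The next lemma supplies tests of increasing size, so that the cost of a failure is bounded in proportion to the increase in squared norm.

\begin{lemma}[Tests of increasing size]\label{lem:multi}
Let $\sup_xK(x,x)\le\kappa^2$ with $\kappa>0$, let $T$ have width $m$, and let $J\ge0$ be an integer. There are lists $\bar t^{\,j}$ of $4^jm$ points, $1\le j\le J$, with the following property. Let $P_j$ be the orthogonal projection onto the span of the kernel sections at $\bar t^{\,1},\dots,\bar t^{\,j}$, and let $P_{J+1}=I$. For each $h\in\HH_K$ there is $h'\in\ker T$ with
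\[
\|h'\|\le\|h\|,\qquad\|h-h'\|_\infty\le3\kappa\sum_{j=0}^J2^{-j}\|P_{j+1}h\|.
\]
\end{lemma}

\subsection{Functions That Vanish at the Sampling Points}
For the lower bounds, we split the domain into $m$ parts and let the target depend on the largest of the $m$ averages. Some part receives at most its share of the sampling effort, and we place a function there that vanishes at all the points. On $[0,1]^d$, let $A_k(f)$ be the largest absolute mean of $f$ over a dyadic cube of side $2^{-k}$.

\begin{lemma}\label{lem:bump}
Let $\HH_K=W_2^r([0,1]^d)$ with $r>d/2$, and let $2^{kd}\le N$. For any $N$ points there is $f\in\KK$ vanishing at them with $A_k(f)\ge c_{r,d}\,2^{kd/2}N^{-r/d}$, where $c_{r,d}>0$.
\end{lemma}

The RKHSs of the two analytic kernels contain no bump functions. We use sums of squares instead, in the spirit of the Schur product method for quadrature \citep{hinrichs}.

\begin{lemma}\label{lem:square}
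Let $K=k^2$, where $k$ is a Mercer kernel with $k(x,x)=1$. Let $m\le N$, $b=\lceil8N/m\rceil$ and $M=mb$. Suppose that $x_1,\dots,x_M$ satisfy $|k(x_i,x_j)|\le1/M$ for $i\ne j$, and split their indices into $m$ blocks of size $b$. For any $N$ points there are a block $B$ and $f\in\KK$ vanishing at those points with
\[
\frac1b\sum_{i\in B}f(x_i)\ge\frac18\sqrt{\frac mN}.
\]
\end{lemma}

\section{Remarks, Conclusions and Future Work}\label{sec:conclusion}
On an RKHS ball, each integral in the first layer of a network can be traded for a number of point evaluations that depends only on the tolerated error, the kernel bound and the regularity of the target. Uniform approximation theorems for functional MLPs with H\"older targets therefore carry over to point-evaluation networks. Appendix~\ref{app:remarks} shows that this fails for general convex input classes, and that the mean square version fails for general input distributions.

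We do not know whether the logarithm in Theorem~\ref{thm:adaptive} is necessary, and we have not determined the best constant in \eqref{eq:main}. Although the bound \eqref{eq:main} is independent of the kernel, the choice of points uses it. Choosing them from training data when the kernel is unknown is a natural next problem.

\appendix
\section*{Appendix}
\section{Additional Remarks on the Hypotheses}\label{app:remarks}
\begin{remark}[The points must depend on the encoder]
If $\bar t$ is fixed first, let $F(f)=f(x)$, where $x$ maximizes the pointwise power function. Then $\elin_1(F)=0$, but every method based on $f(\bar t)$ has error at least $\epsilon_K(\bar t)$.
\end{remark}

\begin{remark}[Other input classes]
Replace $\KK$ by the unit ball of $\ell_1^n$ and let $F(f)=\|f\|_\infty$. Random signs give a matrix $T$ with $O(\delta^{-2}\log n)$ rows whose columns are unit vectors with pairwise inner products at most $\delta$ in modulus. Then $\|T^\top Tf-f\|_\infty\le\delta$, so $Tf$ determines $F(f)$ to within $\delta$. Any $n-1$ point values leave an error of at least $1/2$.
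\end{remark}

\begin{remark}[Fixed points do not suffice in Theorem~\ref{thm:adaptive}]
Take the identity kernel on a binary tree with $m$ levels. Set $F_v(f)=|f(v)|$ at the leaves, and
\[
F_v=\max\{\min(f(v)^+,F_{v'}),\ \min(f(v)^-,F_{v''})\}
\]
at a vertex with children $v',v''$. The functional at the root is $1$-Lipschitz, and $m$ adaptive evaluations compute it. It equals $m^{-1/2}$ at a function with suitable values $\pm m^{-1/2}$ along one path, and becomes zero when the value at the leaf is set to zero. Fewer than $2^{m-1}$ fixed points miss a leaf and so leave an error of at least $1/(2\sqrt m)$.
\end{remark}

\begin{remark}[Random inputs]\label{rem:gp}
Let $m$ divide $N$. Take the identity kernel on $2N$ points, split into $m$ blocks of size $b=2N/m$. Let $F(f)\in\RR^m$ be $m^{-1/2}$ times the vector of block means. This map is $1$-Lipschitz and is itself an encoder of width $m$. For Gaussian $f$, any $N$ point values leave a mean square error of at least $N/(mb^2)=m/(4N)$.

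If instead $f$ is uniformly distributed on the coordinate vectors of $\RR^{4N}$, give half of these vectors the value $1/2$ and the others $-1/2$. This extends to a $1$-Lipschitz functional which agrees almost surely with a linear one. Yet $N$ point values leave a mean square error of at least $1/8$, since at least $N$ vectors of each sign give zero readings.
\end{remark}

\section{Proof of Supporting Lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:key}]
Minimizing a quadratic function of $c\in\RR^N$ gives
\[
\langle f,Rf\rangle=\min_c\big(\|f-S^*c\|^2+\lambda|c|^2\big),\qquad
\langle f,R_0f\rangle=\min_c\big(\|\Pi(f-S^*c)\|^2+\lambda|c|^2\big).
\]
Hence $0\preceq R_0\preceq R\preceq I$ and $R_0\preceq\Pi$. In particular $0\preceq D\preceq I$. If $Tf=0$ and $Sf=0$, then $Rf=R_0f=f$. This proves (i). The range of $R_0$ lies in $\ker T$, so $TQ=T(I-R)=WS$, which is (ii).

For (iii), fix $x\in\XX$ and let $\bar t^+=(t_1,\dots,t_N,x)$. Put
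\[
A=K[\bar t^+]+\lambda I,\qquad B=K_0[\bar t^+]+\lambda I,\qquad\rho_j=\frac{(A^{-1})_{jj}}{(B^{-1})_{jj}}.
\]
By Cramer's rule, $\rho_jV(\bar t^+)$ is the value of \eqref{eq:V} at the list obtained from $\bar t^+$ by deleting its $j$th entry. The maximality of $\bar t$ therefore gives $\rho_{N+1}\ge\rho_j$ for all $j$.

The matrix $A-B$ is positive semidefinite of rank at most $m$. So is
\[
B^{-1}-A^{-1}=B^{-1}(A-B)A^{-1},
\]
and this matrix is bounded above by $B^{-1}\preceq\lambda^{-1}I$. Its trace is thus at most $m/\lambda$, and its $j$th diagonal entry is at most $\theta/\lambda$ for some $j$. Since $K_0(y,y)\le\epsilon^2$ for all $y$, we also have $(B^{-1})_{jj}\ge1/B_{jj}\ge1/(\lambda+\epsilon^2)$. For this $j$,
\[
\rho_{N+1}\ge\rho_j\ge1-\frac{\theta(\lambda+\epsilon^2)}{\lambda}=\frac{1-\theta}{1+\theta}.
\]
The Schur complement formula gives
\[
\rho_{N+1}=\frac{\lambda+\langle K_x,R_0K_x\rangle}{\lambda+\langle K_x,RK_x\rangle}.
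\]
Using $R_0\preceq\Pi$ and $\lambda+\epsilon^2=2\epsilon^2/(1-\theta)$, we obtain
\[
\langle K_x,DK_x\rangle=\big(\rho_{N+1}^{-1}-1\big)\big(\lambda+\langle K_x,R_0K_x\rangle\big)
\le\frac{2\theta}{1-\theta}\cdot\frac{2\epsilon^2}{1-\theta}=\eta^2.
\]
Finally, the Cauchy--Schwarz inequality for the form defined by $D$ yields
\[
|(f-Qf)(x)|^2=\langle Df,K_x\rangle^2\le\langle f,Df\rangle\langle K_x,DK_x\rangle\le\eta^2\|f\|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:multi}]
For $J=0$ take $h'=0$. Otherwise, we choose the lists from the largest to the smallest. Put $T_J=T$. For $j=J,\dots,1$, apply Lemma~\ref{lem:key} to $T_j$ with $4^jm$ points and $\epsilon=\kappa$. This gives a list $\bar t^{\,j}$ and a contraction $Q_j$, and we set $T_{j-1}=T_jQ_j$. By part (ii) of that lemma, $T_{j-1}f$ depends only on $f(\bar t^{\,j})$.

Let $Q_0=I-P_1$ and $h'=Q_J\cdots Q_1Q_0h$. Then $\|h'\|\le\|h\|$. Also $Th'=T_0Q_0h=0$, because $Q_0h$ vanishes on $\bar t^{\,1}$.

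Write $D_j=I-Q_j$. Since $\omega(m,4^jm)\le\frac83\,2^{-j}$ for $j\ge1$, and $\|P_1f\|_\infty\le\kappa\|f\|$, we have
\[
\|D_jf\|_\infty\le3\kappa2^{-j}\|f\|,\qquad0\le j\le J.
\]
Each $D_j$ vanishes on $\ker P_{j+1}$. This is clear for $j=0$ and $j=J$. For the other $j$, an element of $\ker P_{j+1}$ vanishes on $\bar t^{\,j}$ and $\bar t^{\,j+1}$. It is therefore annihilated by $T_j$, and Lemma~\ref{lem:key}(i) applies.

As $D_j$ is self-adjoint, it follows that $D_j=P_{j+1}D_jP_{j+1}$. The projections are nested, so $Q_i$ commutes with $P_{j+1}$ whenever $i\le j$. Telescoping now gives
\[
h-h'=\sum_{j=0}^JD_jQ_{j-1}\cdots Q_0h=\sum_{j=0}^JD_jQ_{j-1}\cdots Q_0P_{j+1}h,
\]
where an empty product is the identity. The stated estimate follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bump}]
Let $l$ be the least integer with $2^{ld}\ge2N$, so that $l>k$. At least half of the open dyadic cubes of side $2^{-l}$ contain no sampling point. Hence some dyadic cube $E$ of side $2^{-k}$ contains $q=2^{(l-k)d-1}$ such cubes.

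Fix a smooth $\varphi$ with compact support in $(0,1)^d$ and integral one. Let $\psi(x)=\sum_\nu\varphi(2^lx-\nu)$, with one term for each of these $q$ cubes. Then $\psi$ vanishes at the sampling points and has mean $1/2$ on $E$. The supports are disjoint, so
\[
\|\psi\|_{W_2^j(\RR^d)}\le C\sqrt q\,2^{l(j-d/2)}
\]
for $j=0$ and $j=\lceil r\rceil$. H\"older's inequality on the Fourier side gives the same bound for $j=r$. Thus $f=\psi/\|\psi\|$ satisfies
\[
A_k(f)\ge c\,q^{-1/2}2^{-l(r-d/2)}\ge c\,2^{kd/2}2^{-lr}.
\]
Since $2^{ld}<2^{d+1}N$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:square}]
The Gram matrix of $k_{x_1},\dots,k_{x_M}$ in $\HH_k$ has operator norm at most $2$. Let $P$ be the orthogonal projection in $\HH_k$ onto the span of the sections at the sampling points. Its rank is at most $N$, so
\[
\sum_{i=1}^M\|Pk_{x_i}\|_{\HH_k}^2\le2N\le M/4.
\]
Choose a block $B$ on which these terms have mean at most $1/4$. Put $v_i=(I-P)k_{x_i}$ and $\psi=\sum_{i\in B}v_i^2$. Then $\psi$ vanishes at the sampling points. Moreover $v_i(x_i)=1-\|Pk_{x_i}\|^2_{\HH_k}$, so Jensen's inequality gives
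\[
\frac1b\sum_{i\in B}\psi(x_i)\ge\frac1b\sum_{i\in B}v_i(x_i)^2\ge\frac9{16}.
\]
The map $x\mapsto k_x\otimes k_x$ is a feature map for $K$. Hence
\[
\|\psi\|^2\le\Big\|\sum_{i\in B}v_i\otimes v_i\Big\|_{\HH_k\otimes\HH_k}^2=\sum_{i,j\in B}\langle v_i,v_j\rangle_{\HH_k}^2\le2b,
\]
because the Gram matrix of the $v_i$ has norm at most $2$ and trace at most $b$. Take $f=\psi/\sqrt{2b}$, and use $b\le9N/m$ and $9/(16\sqrt{18})>1/8$.
\end{proof}

\section{Proof of Main Results}\label{app:main}
We begin with the general theorem, on which the upper bounds for specific kernels depend.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $P$ be the orthogonal projection onto the span of the sections at $\bar u$. The space $\ker P$ of functions vanishing at $\bar u$ is an RKHS with a continuous kernel. The restriction of $T$ to it has power function $\epsilon_K(T,\bar u)$. Lemma~\ref{lem:key}, applied in this space, gives $\bar t$, $Q'$ and $W'$. Set
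\[
Qf=Pf+Q'(f-Pf).
\]
The two summands are orthogonal, so $Q$ maps $\KK$ into $\KK$. For $f\in\KK$ we have $\|f-Qf\|_\infty\le\epsilon\,\omega(m,N)$. Furthermore,
\[
TQf=TPf+W'\big(f(\bar t)-(Pf)(\bar t)\big)
\]
is a linear function of $f(\bar u,\bar t)$, whose matrix we call $W$. Now \eqref{eq:decomp} proves \eqref{eq:general}.

For \eqref{eq:main} with $N\ge2m$, take $\bar u$ empty and $\epsilon=1$, and pass to the infimum over $T$ and $\Phi$. For $N<2m$, the constant approximation $F(0)$ has error at most $C_F$, which suffices.
\end{proof}

All our lower bounds use the following observation. Run a deterministic method, adaptive or not, on the zero function. If $f\in\KK$ vanishes at the points it reads, the method returns the same value for $f$ and for $0$. Its error is therefore at least
\begin{equation}\label{eq:fool}
\tfrac12|F(f)-F(0)|.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sobolev}]
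We use the classical estimate $\epsilon_K(\bar u)\le C_{r,d}\,h^{r-d/2}$ for a regular grid $\bar u$ of spacing $h$ in $[0,1]^d$ \citep{wu}. It provides a list $\bar u$ of at most $\lfloor N/2\rfloor$ points with $\epsilon_K(\bar u)\le CN^{1/2-r/d}$. For bounded $N$, the empty list will do.

If $N\ge4m$, apply Theorem~\ref{thm:general} with $\lceil N/2\rceil$ further points. If $m\le N<4m$, apply \eqref{eq:old} to $\bar u$ and use $\sqrt N<2\sqrt m$. In both cases, every $F$ satisfying Assumption~\ref{ass} obeys
\begin{equation}\label{eq:sob}
\ept_N(F)\le\elin_m(F)+C\,C_F\big(\sqrt m\,N^{-r/d}\big)^s.
\end{equation}

For the lower bound, choose $k$ with $2^{kd}\le m<2^{(k+1)d}$ and let $F=A_k^s$. Then $C_F=1$ is admissible, $F(0)=0$ and $\elin_m(F)=0$. Lemma~\ref{lem:bump} and \eqref{eq:fool} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Put $m_*=N^{2r/(d(2\alpha+1))}$. The condition on $\alpha$ gives $1\le m_*\le N$, and
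\[
m_*^{-\alpha}=\sqrt{m_*}\,N^{-r/d}=N^{-\alpha'}.
\]
Part (i) follows from \eqref{eq:sob} with $m=\lfloor m_*\rfloor$.

For (ii), define
\[
F(f)=\sup_{k\ge0}\ \min\{2^{-kd\alpha},A_k(f)\}^s.
\]
This functional satisfies Assumption~\ref{ass} with $C_F=1$, and $F(0)=0$. If $2^{kd}\le m<2^{(k+1)d}$, the means over the dyadic cubes of side $2^{-k}$ determine all terms of index at most $k$. The remaining terms are at most $m^{-s\alpha}$, so $\elin_m(F)\le m^{-s\alpha}$.

Given $N$, choose $k$ with $2^{kd}\le m_*<2^{(k+1)d}$. The function in Lemma~\ref{lem:bump} satisfies
\[
F(f)\ge\min\{2^{-kd\alpha},\,c_{r,d}2^{kd/2}N^{-r/d}\}^s\ge cN^{-s\alpha'},
\]
and \eqref{eq:fool} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
The upper bound is \eqref{eq:main}. For the lower bound, note that $k=\sqrt K$ is again a Gaussian or inverse multiquadric kernel. Take $M\le9N$ as in Lemma~\ref{lem:square}, and place $M$ equally spaced points on the main diagonal of $\XX$, at mutual distances at least $\sqrt d/M$. If $\sqrt d/\sigma$ is large enough, then $k(x_i,x_j)\le1/M$ for $i\ne j$. The functional
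\[
F(f)=\max_B\Big|\frac1b\sum_{i\in B}f(x_i)\Big|^s
\]
satisfies Assumption~\ref{ass} with $C_F=1$, and $\elin_m(F)=0$. Apply Lemma~\ref{lem:square} and \eqref{eq:fool}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Put $\kappa=\epsilon_K(\bar u)$ and $J=\lfloor\log_4(N/(7m))\rfloor$. If $\kappa=0$, the values $f(\bar u)$ determine $f$, so assume $\kappa>0$. We first read $f(\bar u)$ and then proceed in stages.

\smallskip
\noindent\underline{One stage.}
Let $g$ be the minimal-norm interpolant of all values read so far. Let $\HH'$ be the subspace of functions vanishing at the points read so far. Then $g\in\KK$, $g\perp\HH'$ and $h=f-g\in\HH'$. The kernel of $\HH'$ is continuous and is at most $\kappa^2$ on the diagonal. Apply Lemma~\ref{lem:multi} in $\HH'$ to the restriction of $T_g$.

For $j=1,\dots,J$ in turn, read $f$ on $\bar t^{\,j}$. The readings determine $P_jh$, which is the minimal-norm interpolant in $\HH'$ of the known values of $f-g$. As soon as $\|P_jh\|>2^{j-J-1}$, abandon the stage and begin a new one. If this never happens, return $\Theta(g)$.

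\smallskip
\noindent\underline{Number of points.}
A stage abandoned at level $j$ reads fewer than
\[
\tfrac43\,4^jm<\tfrac{16}3\,4^Jm\,\|P_jh\|^2
\]
points. It replaces $g$ by $g+P_jh$, which increases $\|g\|^2$ by $\|P_jh\|^2>4^{-J}$. These increases sum to at most $\|f\|^2\le1$. Hence the procedure stops, and the abandoned stages read at most $\frac{16}3\,4^Jm$ points in total. The last stage reads at most $\frac43\,4^Jm$ points. The sum is less than $7\cdot4^Jm\le N$.

\smallskip
\noindent\underline{Error.}
In the last stage, $\|P_{j+1}h\|\le2^{j-J}$ for $0\le j\le J$, where the case $j=J$ is $\|h\|\le1$. Lemma~\ref{lem:multi} gives $h'\in\HH'$ with $T_gh'=0$, $\|h'\|\le\|h\|$ and
\[
\|h-h'\|_\infty\le3\kappa(J+1)2^{-J}\le12\,\kappa\sqrt{m/N}\,\log(N/m).
\]
Here we used $2^{-J}\le\sqrt{28m/N}$ and $J+1\le\log_4(N/m)$. Let $f'=g+h'$. Then $\|f'\|^2=\|g\|^2+\|h'\|^2\le1$ and $T_gf'=T_gg$. Assumption~\ref{ass:local} gives $\|F(f')-\Theta(g)\|_\YY\le a$. Since $f-f'=h-h'$, Assumption~\ref{ass} finishes the proof.
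\end{proof}

The last proof uses two classical inequalities. The Gaussian Poincar\'e inequality states that $\operatorname{Var}\psi(\gamma)\le\EE|\nabla\psi(\gamma)|^2$ for a standard Gaussian vector $\gamma$ and a smooth Lipschitz function $\psi$. Its use for dimension reduction follows \citet{zahm}. The little Grothendieck inequality \citep[Section~5]{pisier} states that a linear map $A$ from $\ell_\infty^M$ into a real Hilbert space satisfies
\begin{equation}\label{eq:groth}
\sum_i\|Az_i\|_\YY^2\le\frac\pi2\,\|A\|_{\mathrm{op}}^2\max_{k\le M}\sum_iz_i(k)^2
\end{equation}
for every finite family of vectors $z_i\in\RR^M$.

\begin{proof}[Proof of Theorem~\ref{thm:gp}]
Put $\eta=\epsilon\,\omega(m,N)$. Let $y=f(\bar t)+\sqrt\lambda\,\xi$, where $\xi$ is an independent standard Gaussian vector. Because $\xi$ is independent of $f$, the error of $\EE[F(f)\mid f(\bar t)]$ is at most that of $\EE[F(f)\mid y]$. We bound the latter. Write
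\[
f=\EE[f\mid y]+v+w,\qquad v=\EE[f\mid y,Tf]-\EE[f\mid y].
\]
By joint Gaussianity, $v$ is independent of $y$, and $w$ is independent of $(y,Tf)$.

The Gaussian conditioning formula and \eqref{eq:R} show that $f$ has conditional covariance $\langle K_x,RK_{x'}\rangle$ given $y$, and $\langle K_x,R_0K_{x'}\rangle$ given $(y,Tf)$. Thus $v$ has covariance $\langle K_x,DK_{x'}\rangle$. By Lemma~\ref{lem:key}(i), $D$ is positive semidefinite of finite rank, say $D=\sum_iz_i\otimes z_i$ with $z_i\in\HH_K$. Hence $v$ has the law of $\sum_i\gamma_iz_i$, and Lemma~\ref{lem:key}(iii) gives $\sum_iz_i(x)^2\le\eta^2$ for all $x$.

For $p\in C(\XX)$, define $\Psi_y(p)=\EE_wF(\EE[f\mid y]+p+w)$. This map is $C_F$-Lipschitz, and $\EE[F(f)\mid y,Tf]=\Psi_y(v)$. By orthogonality,
\begin{align*}
\EE\|F(f)-\EE[F(f)\mid y]\|_\YY^2
={}&\EE\|F(f)-\EE[F(f)\mid y,Tf]\|_\YY^2\\
&+\EE\|\Psi_y(v)-\EE_v\Psi_y(v)\|_\YY^2.
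\end{align*}
The first term on the right is at most $\EE\|F(f)-\Phi(Tf)\|_\YY^2$.

To bound the second, fix $y$ and $\delta>0$. Choose a continuous partition of unity $\phi_1,\dots,\phi_M$ and points $x_1,\dots,x_M$ such that $\|z_i-\sum_kz_i(x_k)\phi_k\|_\infty\le\delta$ for all $i$. The map $c\mapsto\Psi_y(\sum_kc_k\phi_k)$ is $C_F$-Lipschitz on $\ell_\infty^M$. Mollification gives a smooth map $\widetilde\Psi$ within uniform distance $\delta$ of it, with the same Lipschitz bound. Let $\tilde z_i=(z_i(x_k))_{k\le M}$.

Apply the Poincar\'e inequality to each coordinate of $\widetilde\Psi(\sum_i\gamma_i\tilde z_i)$ in an orthonormal basis of $\YY$, and then apply \eqref{eq:groth} to the derivative $\widetilde\Psi'$. The total variance is at most
\[
\EE\sum_i\Big\|\widetilde\Psi'\Big(\sum_j\gamma_j\tilde z_j\Big)\tilde z_i\Big\|_\YY^2\le\frac\pi2\,C_F^2\eta^2.
\]
As $\delta\to0$, the random vector $\widetilde\Psi(\sum_i\gamma_i\tilde z_i)$ converges in mean square to $\Psi_y(\sum_i\gamma_iz_i)$. The same variance bound therefore holds for $\Psi_y(v)$. Integrating over $y$ proves the theorem.
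\end{proof}

\end{document}
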